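\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{itheorem}[theorem]{Informal Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\bPhi}{\overline{\Phi}}

\title{A Necessary and Sufficient Condition for\\ Oracle-Efficient Online Learning with Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reductions from adversarial online learning to offline optimization commonly work by mixing synthetic data into the input of the offline oracle. Dud\'ik et al.\ gave a sufficient condition on such data and asked for conditions that are also necessary. We determine which synthetic data suffice when the real payoffs are arbitrary and are accessed as a black box. The governing parameter is the \emph{number of stages of adaptivity} needed to identify one of the learner's $2^n$ actions from its payoffs on $\poly(n)$ synthetic examples per stage. Admissible translation matrices and separators are the one-stage case.

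For every class of problems closed under Cartesian powers, we prove a dichotomy. If a constant number of stages suffices, then a new algorithm, Nested Follow-the-Perturbed-Leader, has regret $\poly(n)\sqrt T$ at query cost $\poly(n,T)$. Otherwise, learners of polynomial cost cannot achieve even regret $T/2$ throughout the class. Thus a very weak guarantee already implies the $\sqrt T$ rate. For classes that are not closed under powers, the characterization holds with quasi-polynomial in place of polynomial bounds.

As applications, we obtain no-regret algorithms for contextual pricing classes in which every separator is exponentially large.
\end{abstract}

\section{Introduction}

An online learner with $2^n$ actions can guarantee regret $O(\sqrt{nT})$ over $T$ rounds, but the standard algorithm takes time exponential in $n$ \cite{FS97}. In applications such as auction design, one often has a good solver for the offline problem of finding the best action on a given dataset. A learner is \emph{oracle-efficient} if it turns such a solver into a no-regret algorithm with polynomial overhead. Hazan and Koren \cite{HK16} proved that this cannot always be done.

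Dud\'ik, Haghtalab, Luo, Schapire, Syrgkanis and Vaughan \cite{DHL} showed that it can be done when the problem has an \emph{admissible and implementable translation matrix}. In essence, this is a small set of synthetic examples on which any two actions earn noticeably different payoffs. Their Generalized FTPL algorithm adds these examples, with random weights, to the real history. The first open problem in their paper asks for conditions that are both necessary and sufficient. Later work relaxed their condition and improved their rates \cite{WHMA22,BS25}, but it still relies on one fixed collection of examples that tells the actions apart.

The question needs a model. If $\mathsf P=\mathsf{NP}$, then every problem with polynomial-time computable payoffs is efficiently learnable, so an unconditional answer has to treat something as a black box. We combine the settings of the two papers above. As in \cite{DHL}, the learner knows a family of synthetic examples, which we call \emph{probes}, and may include them in oracle calls. The family may be exponentially large. As in \cite{HK16}, the real payoffs are arbitrary and are accessible only through evaluation and optimization. The guarantee of Generalized FTPL holds in this model, since admissibility and implementability place no restriction on the real payoffs. We characterize the probe families that make oracle-efficient learning possible.

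\subsection{Oracle-Efficient Learning with Nested FTPL}

Consider a guessing game with no online component. An action is hidden. In each \emph{stage} we choose $N$ probes and are told the hidden action's payoff on each, to within $1/(2N)$. The \emph{identification depth} is the number of stages needed to determine the action. An admissible and implementable matrix gives depth one.

\begin{itheorem}
If the actions can be identified in $r$ stages of $N\ge\max\{n,r\}$ probes, then Nested FTPL has regret $N^{O(r)}\sqrt T$ and makes $O(13^rN^8)$ oracle calls per round in expectation.
\end{itheorem}

The formal statement is Theorem~\ref{thm:upper}. The difficulty is that the probes of later stages depend on the action being identified. Exponentially many probes may be relevant, and the learner cannot perturb them all.

\paragraph{Separating Stability from Implementation.}
We obtain stability from a random linear function of the action's $n$-bit name. The oracle cannot optimize this perturbation. We therefore add further perturbations, one per stage and at geometrically separated scales, whose only purpose is to make the optimization tractable.

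\paragraph{Searching over Transcripts.}
These perturbations ensure that, in expectation, only a constant number of answers at each stage could belong to the perturbed leader. We list those answers with the oracle and recurse. A quadratic term ensures that the correct sequence of answers forces the oracle to return the leader itself. The search is exact, which is what preserves the $\sqrt T$ rate.

\subsection{Main Result: A Necessary and Sufficient Condition}

The $m$-th \emph{power} of a problem has $m$-tuples as actions, and each probe acts on one coordinate. It is the contextual problem with $m$ contexts and all policies. The condition of \cite{DHL} is preserved by this operation.

\begin{itheorem}
For a class of problems closed under powers, the following are equivalent: regret $T/2$ is achievable at polynomial cost; the identification depth with polynomially many probes per stage is bounded by a constant; regret $\poly(n)\sqrt T$ is achievable at cost $\poly(n,T)$.
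\end{itheorem}

The formal statement is Theorem~\ref{thm:main}. Its lower bound must work for \emph{every} probe family of large depth. We use duality to extract from such a family a tree of nested action sets in which each probe is nearly constant on most children of each node. We then build payoffs for which the actions that will do well in the future are hidden among many actions that have done equally well so far. Each level of the tree multiplies the time for which they stay hidden. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Results for $2^n$ actions and $\poly(n)$ probes per stage.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Synthetic Data & Result & Reference\\ \hline
no assumption & time $\widetilde\Omega(2^{n/2})$ is needed & \cite{HK16}\\ \hline
one stage & regret $\poly(n)\sqrt T$ & \cite{DHL}\\ \hline
$r$ stages & regret $n^{O(r)}\sqrt T$ & Theorem~\ref{thm:upper}\\ \hline
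more than $r$ stages & linear regret on the $m$-th power for $T<(2m/r)^r$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\end{table}

\subsection{Extensions and Applications}

\paragraph{Arbitrary Classes (Section~\ref{sec:char}).}
Without closure under powers, quasi-polynomial cost is equivalent to identification in polylogarithmically many stages of quasi-polynomial size. A small \emph{total} number of adaptive probes does not suffice.

\paragraph{Contextual Pricing (Section~\ref{sec:apps}).}
We treat two classes of pricing policies that have no small separator. The first also shows that the exponent $O(r)$ in our regret bound has the right order.

\medskip
The scope of the characterization should be kept in mind. It covers conditions on the synthetic data. A problem that fails our condition may still be learnable by an algorithm that exploits special structure in the real payoffs. Appendix~\ref{app:related} discusses further related work and the origin of the techniques.

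\section{Nested FTPL and Oracle-Efficient Online Learning}\label{sec:upper}

\begin{definition}[Probe System]
A \emph{probe system} $G=(\X,\Phi)$ consists of a finite set $\X$ of at least two actions and a finite set $\Phi$ of functions $\X\to[0,1]$. Its \emph{size} is the least integer $n\ge2$ with $|\X|,|\Phi|\le 2^n$. Its \emph{power} $G^m$ has action set $\X^m$ and probes $x\mapsto\phi(x_j)$ for $\phi\in\Phi$ and $j\in[m]$.
\end{definition}

The size of $G^m$ is at most $mn$. We identify $\X$ with a subset of $\{0,1\}^n$. The learner knows $G$ and $T$. An adversary fixes arbitrary payoffs $f_1,\dots,f_T:\X\to[0,1]$ in advance. In round $t$ the learner plays $x_t\in\X$, and its regret is
$\max_x\sum_t f_t(x)-\E\sum_t f_t(x_t)$.

\begin{definition}[Offline Oracle and Cost]
In round $t$ the learner may query values $f_s(x)$ with $s<t$. It may also call the \emph{offline oracle} on any objective
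\[
H=\sum_{s<t}w_sf_s+\sum_{\phi\in\Phi}a_\phi\phi,\qquad w_s,a_\phi\ge0,
\]
and receives an action $x$ with $H(x)\ge\max H-1$. A play or a value query costs $1$. An oracle call costs $1$, plus the number of nonzero weights, plus their sum. A learner has \emph{cost} $Q$ if its total cost never exceeds $Q$. Its regret bound must hold for every valid oracle.
\end{definition}

Accuracy $\epsilon$ is obtained by scaling the weights by $1/\epsilon$. Charging for the weights corresponds to the pseudo-complexity of \cite{DHL}. For discretized probes, our lower bound holds without this charge and for an exact oracle.

Let $\bPhi$ consist of $\Phi$ and the indicator functions of single actions. The learner can also put non-negative weights on indicators. It calls the oracle without them, and then uses value queries to compare the answer with the indicated actions. The best of these candidates is within $1$ of optimal. From now on we refer to all members of $\bPhi$ as probes.

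\begin{definition}[Identification Depth]
An \emph{$r$-stage strategy of width $N$} assigns to each sequence $u_{<\ell}=(u_1,\dots,u_{\ell-1})$ of vectors in $\R^N$, for $1\le\ell\le r$, a map $\Gamma^{u_{<\ell}}:\X\to[0,1]^N$ whose coordinates belong to $\bPhi$. An action $x$ is \emph{consistent} with a transcript $u=(u_1,\dots,u_r)$ if
\[
\|\Gamma^{u_{<\ell}}(x)-u_\ell\|_\infty\le \frac1{2N}\qquad\text{for all }\ell\le r.
\]
For $V\subseteq\X$, let $\depth_N(V)$ be the least $r\ge0$ for which some strategy leaves at most one action of $V$ consistent with each transcript. We write $\depth_N(G)=\depth_N(\X)$.
\end{definition}

Depth is non-increasing in $N$, and it is zero exactly when $|V|\le1$. Suppose that a $\delta$-admissible matrix in the sense of \cite{DHL} is implemented by datasets that each have total weight at most $W$ and together contain $M$ examples. Then any two actions differ by at least $\delta/W$ on one of these examples. With the examples as probes, the depth is one for $N>\max\{M,W/\delta\}$.

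For the rest of this section, fix an $r$-stage strategy of width $N\ge\max\{n,r\}$ that identifies the actions of $\X$. We may assume $T\le2^n$. Otherwise Hedge \cite{FS97}, run with value queries, has regret $O(\sqrt{nT})$ and cost $O(T^2)$.

\paragraph{Construction of the Perturbation:}
Let $h=1/(2N)$, $\theta=h/(8N)$ and $P_{r+1}=n\sqrt{8T}$. For $\ell=r,\dots,1$, define
\begin{gather*}
\lambda_\ell=\frac{2P_{\ell+1}}{h\theta},\qquad
B_\ell=5N\lambda_\ell+P_{\ell+1},\qquad
L_\ell=\frac{4B_\ell}{\theta},\\
\kappa_\ell=\frac{24N^2B_\ell}{\theta^2},\qquad
P_\ell=B_\ell+N(L_\ell+3N\kappa_\ell).
\end{gather*}
Then $P_1=N^{O(r)}\sqrt T$. Draw the following independently, once, before the first round:
\begin{itemize}
\item[--] $\beta$, uniform on $[0,\sqrt{8T}]^n$;
\item[--] for each $\ell$, a vector $\alpha_\ell\in\R^N$, each coordinate of which is $L_\ell$ plus an independent exponential variable of mean $\kappa_\ell$;
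\item[--] for each $\ell$, a grid $\U_\ell=(z_\ell+h\mathbb Z^N)\cap[-h,1+h]^N$, with $z_\ell$ uniform on $[0,h)^N$.
\end{itemize}
For $u\in\U_1\times\dots\times\U_r$, write $\Gamma=\Gamma^{u_{<\ell}}(x)$ and set
\begin{equation}\label{eq:pi}
\pi_\ell(x,u)=(\alpha_\ell+2\lambda_\ell u_\ell)\cdot\Gamma-\lambda_\ell\|u_\ell\|_2^2
=\alpha_\ell\cdot\Gamma+\lambda_\ell\bigl(\|\Gamma\|_2^2-\|\Gamma-u_\ell\|_2^2\bigr).
\end{equation}
In round $t$ the learner aims to maximize, over both $x$ and $u$,
\[
J_t(x,u)=\sum_{s<t}f_s(x)+\beta\cdot x+\sum_{\ell=1}^r\pi_\ell(x,u).
\]
For a partial transcript, define the objective
\[
H_t^{u_{\le\ell}}=\sum_{s<t}f_s+\sum_{i\le\ell}(\alpha_i+2\lambda_iu_i)\cdot\Gamma^{u_{<i}}.
\]
Its weights are non-negative because $L_i\ge2\lambda_ih$, so it can be passed to the oracle.

Let $\Ev$ be the event that every coordinate of every $\alpha_\ell$ is at most $L_\ell+3N\kappa_\ell$. It fails with probability at most $rNe^{-3N}\le2^{-N}\le1/T$. The last term of \eqref{eq:pi} lies in $[-4N\lambda_\ell,N\lambda_\ell]$. Hence, on $\Ev$ and for each $\ell\le r+1$,
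\begin{equation}\label{eq:range}
\beta\cdot x+\sum_{i\ge\ell}\pi_i(x,u)\ \text{ stays in an interval of length $P_\ell$ as $(x,u)$ varies.}
\end{equation}
Algorithm~\ref{alg} gives the learner. The procedure \textsc{List} is described in Lemma~\ref{lem:list}.

\begin{algorithm}[t]
\caption{Nested FTPL}\label{alg}
\begin{algorithmic}
\STATE Draw $\beta$, and $\alpha_\ell,\U_\ell$ for $\ell\le r$. If $\Ev$ fails, play arbitrarily in all rounds.
\FOR{$t=1,\dots,T$}
\STATE Start with the set containing only the empty transcript.
\FOR{$\ell=1,\dots,r$}
\STATE Replace each $u_{<\ell}$ by its extensions by all $u_\ell\in\textsc{List}_\ell(H_t^{u_{<\ell}},\Gamma^{u_{<\ell}})$.
\ENDFOR
\STATE For each resulting transcript $u$, let $x(u)$ be the oracle's answer on $H_t^{u}$.
\STATE Play an action $x(u)$ for which $J_t(x(u),u)$ is largest.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

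We use the following case of \cite[Theorem 2.5]{DHL}, in which the rows of the translation matrix are the names of the actions. If $\beta$ is uniform on $[0,2\sqrt{T'}]^n$, then playing a maximizer of the past payoff plus $\beta\cdot x$ has regret at most $4n\sqrt{T'}$ on any fixed sequence of $T'$ payoff functions with values in $[0,1]$.

\begin{lemma}\label{lem:regret}
Fix the vectors $\alpha_\ell$ and the grids so that $\Ev$ holds. If each $x_t$ maximizes $\max_uJ_t(x,u)$, then the regret, in expectation over $\beta$, is at most $4n\sqrt{2T}+P_1$.
\end{lemma}
\begin{proof}
Assume $P_1\le T$, since otherwise there is nothing to prove. Let $\pi(x)=\max_u\sum_\ell\pi_\ell(x,u)$, shifted so that its minimum is zero. It does not depend on $\beta$, and it takes values in $[0,P_1]$ by \eqref{eq:range} with $\beta=0$. Prepend $T$ fictitious rounds with payoff $\pi/T$, and apply the quoted bound with $T'=2T$. In the real rounds, the perturbed leaders are the actions $x_t$. In the fictitious rounds, the learner gains at most $P_1$ and the comparator gains at least zero.
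\end{proof}

\subsection{Oracle-Efficient Implementation}

We first show that the optimal transcript determines the optimal action through one oracle call.

\begin{lemma}\label{lem:pin}
Assume $\Ev$ and let $(x^*,u^*)$ maximize $J_t$. For each $\ell$, with $\Gamma=\Gamma^{u^*_{<\ell}}$:
\begin{enumerate}
\item[(i)] $\|\Gamma(x^*)-u^*_\ell\|_\infty\le h/2+\theta$;
\item[(ii)] $x^*$ maximizes $H_t^{u^*_{<\ell}}+\alpha_\ell\cdot\Gamma$ to within $B_\ell$.
\end{enumerate}
Moreover, the only valid oracle answer on $H_t^{u^*}$ is $x^*$.
\end{lemma}
\begin{proof}
Let $x$ be any action with $J_t(x,u^*)\ge\max J_t-P_{r+1}-1$. Suppose that some coordinate of $u^*_\ell$ is at distance $\Delta>h/2+\theta$ from the corresponding coordinate of $\Gamma(x)$. Move it one grid step toward that value; the result is still in $\U_\ell$. By \eqref{eq:pi}, $\pi_\ell$ increases by
\[
\lambda_\ell h(2\Delta-h)>2\lambda_\ell h\theta=4P_{\ell+1}.
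\]
The earlier terms do not change, and by \eqref{eq:range} the later ones lose at most $P_{\ell+1}$ in total. The net gain exceeds $3P_{\ell+1}\ge P_{r+1}+1$, a contradiction. So (i) holds for every such $x$, including $x^*$.

Since $h/2+\theta\le1/(2N)$, every such $x$ is consistent with $u^*$, and hence equals $x^*$. The functions $J_t(\cdot,u^*)$ and $H_t^{u^*}$ differ by a constant plus $\beta\cdot x\in[0,P_{r+1}]$. Thus any valid oracle answer on $H_t^{u^*}$ is such an $x$.

For (ii), the difference between $J_t(\cdot,u^*)$ and $H_t^{u^*_{<\ell}}+\alpha_\ell\cdot\Gamma$ varies by at most $5N\lambda_\ell+P_{\ell+1}=B_\ell$.
\end{proof}

It remains to find $u^*$. Consider one stage and drop the index $\ell$. Fix $H:\X\to\R$ and $\Gamma:\X\to[0,1]^N$, and extend both linearly to distributions $\mu$ on $\X$. Let
\[
M=\max_x\,[H(x)+\alpha\cdot\Gamma(x)],\qquad
\K=\{\Gamma(\mu):H(\mu)+\alpha\cdot\Gamma(\mu)\ge M-4B\}.
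\]
Call a point of $\U$ \emph{plausible} if its $\ell_\infty$-distance from $\K$ is at most $h/2+2\theta$.

\begin{lemma}\label{lem:count}
For fixed $H$ and $\Gamma$, the expected number of plausible points is less than $13$.
\end{lemma}
\begin{proof}
Let $\rho=8NB/\theta^2$, so that $\kappa=3N\rho$. For $a\in\R^N$, let $v(a)=\Gamma(\mu)$, where $\mu$ maximizes
\[
H(\mu)+a\cdot\Gamma(\mu)-\tfrac\rho2\|\Gamma(\mu)+\one\|_2^2 .
\]
By strict concavity in $\Gamma(\mu)$, the point $v(a)$ is unique and depends continuously on $a$.

Fix $y\in[-1,2]^N$ and put $s=\rho(y+\one)$. For $a=\alpha+s$, the displayed objective equals $H(\mu)+\alpha\cdot\Gamma(\mu)-\frac\rho2\|\Gamma(\mu)-y\|_2^2$ up to a constant. Suppose $y$ is within Euclidean distance $\theta$ of $\K$. Comparing the maximizer with a distribution that witnesses this gives
\[
\|v(\alpha+s)-y\|_2^2\le\theta^2+8B/\rho=\theta^2(1+1/N)=:\theta_1^2 .
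\]
The vector $s$ is non-negative and $\|s\|_1\le\kappa$. So the density of $\alpha+s$ is at most $e$ times that of $\alpha$, and
\[
\Pr[\mathrm{dist}_2(y,\K)\le\theta]\le e\,\Pr[\|v(\alpha)-y\|_2\le\theta_1].
\]
Let $\mathbb B$ be the Euclidean unit ball. Since $\K+\theta\mathbb B\subseteq[-1,2]^N$, integrating over $y$ gives
\[
\E\,\vol(\K+\theta\mathbb B)\le e\,\vol(\theta_1\mathbb B)\le e^{3/2}\vol(\theta\mathbb B).
\]
Take a largest subset of $\K$ with pairwise distances greater than $2\theta$. The balls of radius $\theta$ around its points are disjoint, so its expected size is at most $e^{3/2}$. Every plausible point lies in a cube of side $h+8\theta$ centered at one of its points. Over the independent shift $z$, such a cube contains at most $(1+8\theta/h)^N\le e$ grid points in expectation. Finally, $e^{5/2}<13$.
\end{proof}

\begin{lemma}\label{lem:list}
Let $H$ be a non-negative combination of past payoffs and probes, and let $\Gamma$ consist of $N$ probes. There is a procedure $\textsc{List}(H,\Gamma)$ that returns only plausible points and has the following property. If $H(x)+\alpha\cdot\Gamma(x)\ge M-B$, then it returns every $u\in\U$ with $\|\Gamma(x)-u\|_\infty\le h/2+\theta$. It makes $O(N^8Y)$ oracle calls, where $Y$ is the number of plausible points.
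\end{lemma}
\begin{proof}
One call gives $\widehat M\in[M-1,M]$. We build grid points one coordinate at a time, testing each prefix and extending only the accepted ones. Let $b=h/2+\theta$. For a prefix $(c_1,\dots,c_j)$, define
\[
\mathrm{exc}(\mu)=\sum_{i\le j}\bigl(|\Gamma_i(\mu)-c_i|-b\bigr)_+,\qquad
\omega=\max_\mu\,[H(\mu)+\alpha\cdot\Gamma(\mu)-L\,\mathrm{exc}(\mu)].
\]
By the minimax theorem, $\omega=\min_{y\in[-L,L]^j}\max_x\psi_x(y)$, where
\[
\psi_x(y)=H(x)+\alpha\cdot\Gamma(x)+\sum_{i\le j}y_i\bigl(c_i-\Gamma_i(x)\bigr)+b\|y\|_1 .
\]
Since $\alpha_i\ge L$, the oracle can maximize $\psi_x(y)$ over $x$ to within $1$.

Run projected online gradient descent \cite{Z03} on $y$ for $S$ steps. At each step the loss is $\psi_x$, where $x$ is the oracle's answer at the current $y$. The domain has diameter at most $2L\sqrt N$, and the losses are convex and $3\sqrt N$-Lipschitz, so the average regret is at most $6LN/\sqrt S$. The average loss $\widehat\omega$ therefore lies in $[\omega-1,\omega+6LN/\sqrt S]$. With $S=(6LN/B)^2=O(N^6)$, we get $|\widehat\omega-\omega|\le B$. Accept the prefix if $\widehat\omega\ge\widehat M-2B$.

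Every prefix of a point that must be returned has $\omega\ge M-B$, and so is accepted. Conversely, an accepted prefix has $\omega\ge M-4B$. Its maximizer $\mu$ then satisfies $\Gamma(\mu)\in\K$ and $\mathrm{exc}(\mu)\le4B/L=\theta$. Rounding the remaining coordinates of $\Gamma(\mu)$ extends the prefix to a plausible point. Thus at most $Y$ prefixes of each length are accepted. Each has at most $2N+3$ extensions, so there are $O(N^2Y)$ tests.
\end{proof}

\begin{theorem}\label{thm:upper}
If $\depth_N(G)\le r$ with $N\ge\max\{n,r\}$, then for every $T$ there is a learner with regret $N^{O(r)}\sqrt T$ and cost $N^{O(r)}T^3$. It makes $O(13^rN^8)$ oracle calls per round in expectation.
\end{theorem}
\begin{proof}
Assume $\Ev$. By Lemmas~\ref{lem:pin} and~\ref{lem:list} and induction on $\ell$, Algorithm~\ref{alg} lists $u^*$, and $x(u^*)=x^*$. It therefore plays a maximizer of $\max_uJ_t(x,u)$, and Lemma~\ref{lem:regret} applies.

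For a fixed round, call a partial transcript plausible if each of its entries $u_\ell$ is plausible for $(H_t^{u_{<\ell}},\Gamma^{u_{<\ell}})$. The plausible transcripts of length $\ell-1$, and their objectives, do not depend on $(\alpha_\ell,z_\ell)$ or on the oracle. By Lemma~\ref{lem:count}, the expected number of length $\ell$ is at most $13^\ell$. Lemma~\ref{lem:list} now gives the bound on the number of calls.

Calls are made only on $\Ev$. Each call, with the value queries needed to handle indicators and to evaluate the answer, costs $N^{O(r)}T$. The expected total cost is thus at most some $C=N^{O(r)}T^2$. If the cost is about to exceed $CT$, stop querying and play arbitrarily. This has probability at most $1/T$, as does the failure of $\Ev$. The regret is at most $4n\sqrt{2T}+P_1+2$.
\end{proof}

The running time of Algorithm~\ref{alg} is also $N^{O(r)}T^3$ when arithmetic, probe evaluations, and calls to the oracle and the strategy count as single steps. For constant $r$, an efficiently computable strategy thus gives an oracle-efficient learner in the usual sense.

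\section{Lower Bounds from Identification Depth}\label{sec:lower}

\subsection{From Depth to Spread Trees}

Fix $N$ and let $\delta=1/N$. A probe \emph{splits} a set of actions if its values on two of them differ by more than $\delta$.

\begin{definition}[Spread Tree]
A \emph{$p$-spread tree} of height $r$ is a finite rooted tree with all leaves at level $r$. Each node carries a set of at least two actions, contained in the set of its parent. For every internal node, each probe in $\bPhi$ splits the sets of at most a $p$ fraction of its children.
\end{definition}

The sets of different children may overlap.

\begin{lemma}\label{lem:tree}
Let $1/p$ be an integer, $K=6(n+1)/p$, and $N\ge K^{2r}$. If $\depth_N(G)>r$, then there is a $p$-spread tree of height $r$.
\end{lemma}
\begin{proof}
We show by induction on $\ell\le r$ that if $\depth_N(V)>\ell$, then there is a $K$-ary $p$-spread tree of height $\ell$ whose root set lies in $V$ and has at most $2K^\ell$ elements. For $\ell=0$, take any two elements of $V$.

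For $\ell\ge1$, let $\mu$ be a distribution on $\bPhi$, and draw $N$ probes from it. A pair of actions that is split with $\mu$-probability at least $2n/N$ is left unsplit with probability at most $e^{-2n}$. There are at most $4^n$ pairs, so some choice of $N$ probes splits all such pairs. Use these probes as a first stage. Since $\depth_N(V)>\ell$, some answer leaves a consistent set $V'\subseteq V$ of depth greater than $\ell-1$. None of the chosen probes splits $V'$, so every pair in $V'$ is split with $\mu$-probability less than $2n/N$.

By induction, $V'$ contains a tree of height $\ell-1$. Its root set has at most $2K^{2\ell-2}$ pairs, so it is split with $\mu$-probability at most $4nK^{2r-2}/N\le p/2$.

Such a tree exists for every $\mu$. By the minimax theorem, there is a distribution on these trees under which each fixed probe splits the root set with probability at most $p/2$. Draw $K$ trees from it. By the Chernoff bound, a fixed probe splits more than $pK$ of their root sets with probability at most $e^{-pK/6}=e^{-(n+1)}$. As $|\bPhi|\le2^{n+1}$, some draw works for all probes. Join these trees under a new root that carries the union of their root sets.
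\end{proof}

\subsection{Hiding the Future from the Oracle}

Fix positive integers $r,m,Q$, and set
\[
R=1000\,r^2nmQ^2,\qquad d=\lceil m/r\rceil-1,\qquad k=2(d+1).
\]
Note that $m\ge rd+1$. Assume that $N\ge R^{12r}$, $\depth_N(G)>r$ and $T<k^r$. Since $6(n+1)R^5\le R^6$, Lemma~\ref{lem:tree} gives an $R^{-5}$-spread tree of height $r$. We use it to construct a random instance of $G^m$.

\paragraph{Construction of the Payoffs:}
Define a second tree of height $r$, the \emph{instance tree}. Each internal node has $R^{k-1-i}$ children of \emph{phase} $i$, for $i=0,\dots,k-1$, and so has at most $R^k$ children. Each node is labeled by an $m$-tuple of nodes of the spread tree. The root is labeled by $m$ copies of the root. A child's label is obtained from its parent's by moving to a uniformly random child in each coordinate. All these choices are independent.

Let $V_j(\nu)\subseteq\X$ be the set in coordinate $j$ of the label of $\nu$. If $\nu$ is at level $\ell$ and its path from the root is $\nu_0,\dots,\nu_\ell=\nu$, let
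\[
U(\nu)=\bigl\{x\in\X^m:\ |\{j:x_j\notin V_j(\nu_i)\}|\le(i-1)d\ \text{ for } i=1,\dots,\ell\bigr\}.
\]
These sets are nonempty and decrease along paths. The \emph{time} of a leaf is the integer in $\{0,\dots,k^r-1\}$ whose base-$k$ digits are the phases along its path, most significant first. Let $A_0=\X^m$. For $\tau\ge1$, let $A_\tau$ be the union of $U(\nu)$ over the leaves of time $\tau$. Define
\[
f_t(x)=\one\{x\in A_\tau\text{ for some }\tau\ge t\}.
\]
Every action in $A_{k^r-1}$ earns payoff $1$ in all $T$ rounds.

\paragraph{Construction of the Oracle:}
Let $\zeta=k^{-r}$, and note that $Q\delta<\zeta$. Consider an objective $\sum_sw_sf_s+g$, where $g$ is the weighted sum of probes. The oracle maximizes
\begin{equation}\label{eq:oracle}
g(x)+\sum_{s\le\tau}w_s-\zeta\tau\qquad\text{over pairs $(x,\tau)$ with $x\in A_\tau$,}
\end{equation}
and returns $x$. Ties go to the smallest $\tau$, and then follow a fixed order on $x$. Because $w_s\ge0$, the true objective at $x$ is the maximum of $g(x)+\sum_{s\le\tau}w_s$ over those $\tau$ with $x\in A_\tau$. Because $\zeta\tau<1$, the oracle is valid.

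\medskip
In round $t$, call a node at level $\ell$ \emph{current} if its phases are the first $\ell$ of the $r$ digits of $t-1$. Call it \emph{visible} if its phases are lexicographically at most those digits. A \emph{frontier} node is a child of a current node that is not visible. The visible labels determine $A_0,\dots,A_{t-1}$. Every leaf of time at least $t$ is a frontier node or a descendant of one.

An \emph{operation} is a specific oracle call, value query or play, of cost at most $Q$, in a specific round. To each operation we attach at most $R$ probes, each acting on one coordinate. For an oracle call, these are the probes in $g$. For a value query at $x$ or a play of $x$, they are the indicators of $x_j$ in coordinate $j$, for $j\in[m]$. Coordinate $j$ of a node $\nu$ is \emph{split} if an attached probe on that coordinate splits $V_j(\nu)$. A node is \emph{heavy} if more than $d$ of its coordinates are split, and \emph{light} otherwise. For an oracle call, let $\val(\nu)=\max_{x\in U(\nu)}g(x)$.

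The next lemma is the reason for the growing slack in the definition of $U(\nu)$. It says that an oracle call can barely distinguish the leaves below a light node.

\begin{lemma}\label{lem:light}
If $\nu$ is a light node at level $\ell\ge1$, then every leaf $\nu'$ in its subtree has $\val(\nu')\ge\val(\nu)-Q\delta$.
\end{lemma}
\begin{proof}
Let $x\in U(\nu)$. Let $I$ consist of the split coordinates of $\nu$ and those with $x_j\notin V_j(\nu)$, so that $|I|\le\ell d$. Define $x'_j=x_j$ for $j\in I$, and choose $x'_j\in V_j(\nu')$ otherwise. At levels up to $\ell$, every coordinate in which $x'$ lies outside the label is one in which $x$ does. At a level $i>\ell$, there are at most $|I|\le(i-1)d$ such coordinates. Hence $x'\in U(\nu')$.

For $j\notin I$, both $x_j$ and $x_j'$ lie in the unsplit set $V_j(\nu)$. The weights in $g$ sum to at most $Q$, so $|g(x)-g(x')|\le Q\delta$.
\end{proof}

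Say that an operation \emph{leaks} if some frontier node is heavy. An oracle call also leaks if some light frontier node has larger $\val$ than every light current node at its level.

\begin{lemma}\label{lem:noleak}
Consider an operation in round $t$ that does not leak. If it is a play, its payoff is zero. If it is a query, its answer is unchanged when all sets $A_\tau$ with $\tau\ge t$ are deleted.
\end{lemma}
\begin{proof}
Suppose $x\in A_\tau$ with $\tau\ge t$. Then $x\in U(\nu)$ for a frontier node $\nu$, so $x_j\in V_j(\nu)$ in at least $m-(r-1)d\ge d+1$ coordinates. Each $V_j(\nu)$ has at least two elements, so the indicators attached to $x$ split these coordinates and $\nu$ is heavy. This proves the claim for plays and value queries.

For an oracle call, take a leaf of time at least $t$. Its $\val$ is at most that of its frontier ancestor, which is at most that of some light current node. This node has a leaf of time $t-1$ in its subtree. By Lemma~\ref{lem:light},
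\[
\max_{x\in A_\tau}g(x)\le\max_{x\in A_{t-1}}g(x)+Q\delta\qquad\text{for all }\tau\ge t.
\]
Since $w_s=0$ for $s\ge t$ and $Q\delta<\zeta$, the maximum in \eqref{eq:oracle} has $\tau\le t-1$.
\end{proof}

The learner's operations depend on the visible labels. To handle this dependence, we need a bound that holds simultaneously for exponentially many operations. Let $\gamma=1/(20rQ)$. Call an operation \emph{safe} if, conditionally on the labels visible in its round, it leaks with probability at most $1/R+r\gamma$.

\begin{lemma}\label{lem:safe}
A fixed operation is unsafe with probability at most $(r+1)e^{-49rnmQ}$.
\end{lemma}
\begin{proof}
Given the label of a node, the coordinates of a child are split independently, with probabilities summing to at most $R\cdot R^{-5}$. The child is therefore heavy with probability at most $R^{-4(d+1)}=R^{-2k}\le R^{-k-2}$.

The parent of a heavy node is heavy. So if more than $R$ nodes are heavy, then some subtree consisting of the root and $R$ further nodes is entirely heavy. There are at most $4^R$ ordered shapes for such a subtree and at most $R^{kR}$ embeddings of each. Exposing labels from the top down, this event has probability at most
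\[
4^RR^{kR}R^{-(k+2)R}\le e^{-R}.
\]
Given the visible labels, frontier labels are fresh draws from their parents' labels. If at most $R$ visible nodes are heavy, the conditional probability of a heavy frontier node is thus at most $R\cdot R^k\cdot R^{-k-2}=1/R$.

Now consider an oracle call and a level $\ell$ that has frontier nodes. Every current node at level $\ell-1$ has the same number $c$ of current children, and has $c'=(c-1)/(R-1)$ frontier children. Form $R-1$ disjoint batches of current nodes at level $\ell$, each taking $c'$ children from every current parent. The frontier nodes at this level form one more batch of the same shape. The \emph{score} of a batch is the largest $\val$ of a light node in it, or $-\infty$ if there is none.

Condition on the labels of the current nodes at levels less than $\ell$. The current scores $Z_1,\dots,Z_{R-1}$ and the frontier score $Z'$ are then i.i.d. Let $F(z)=\Pr[Z'>z]$. Given all visible labels, the second kind of leak occurs at this level with probability at most $F(\max_iZ_i)$. If $z$ is the largest possible score with $F(z)>\gamma$, then
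\[
\Pr[F(Z_i)>\gamma]=\Pr[Z_i\le z]=1-F(z)<1-\gamma .
\]
If there is no such $z$, this probability is zero. Hence $F(\max_iZ_i)>\gamma$ with probability at most $(1-\gamma)^{R-1}\le e^{-49rnmQ}$. A union bound over the $r$ levels and the event of more than $R$ heavy nodes completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $r,m,Q$ be positive integers, let $N\ge(1000\,r^2nmQ^2)^{12r}$, and suppose that $\depth_N(G)>r$. For every $T<(2\lceil m/r\rceil)^r$ and every randomized learner of cost $Q$ for $G^m$, there are payoffs with values in $\{0,1\}$ and a deterministic oracle for which the regret is at least $0.9\,T$.

If all probe values are multiples of $1/q$ for an integer $q<N$, the conclusion holds even for an exact oracle that accepts arbitrary real weights on probes and does not charge for the sum of the weights.
\end{theorem}
\begin{proof}
By averaging, it suffices to analyze a deterministic learner on the random instance. We halt it whenever its cost would exceed $Q$. It is then a decision tree in which each path has at most $Q$ operations and each operation has at most $2^{nm}$ answers. The tree contains at most $2^{nmQ}$ operations. By Lemma~\ref{lem:safe}, all of them are safe with probability at least $0.99$.

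Consider the \emph{truncated run}, in which every query of round $t$ is answered using only $A_0,\dots,A_{t-1}$. Whether this run reaches a given operation is determined by the labels visible in that operation's round, and so is the operation's safety. Hence
\[
\Pr[\text{the operation is reached, is safe, and leaks}]\le(1/R+r\gamma)\Pr[\text{it is reached}].
\]
Summing over the decision tree, the truncated run contains a leak with probability at most $0.01+Q(1/R+r\gamma)<0.1$. If it contains none, then by Lemma~\ref{lem:noleak} and induction the true run coincides with it, and the learner earns zero. The best action earns $T$.

For discretized probes, an unsplit set is one on which the probe is constant. Lemma~\ref{lem:light} then holds with no loss, for any real weights. Take $\zeta=0$, which makes the oracle exact. Lemma~\ref{lem:noleak} still holds because ties go to the smallest $\tau$. The size of the weights is used nowhere else.
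\end{proof}

\section{Characterizing Oracle Efficiency}\label{sec:char}

We now combine the two bounds. Throughout, $n$ denotes the size of the system $G$ under discussion.

\begin{theorem}\label{thm:main}
Let $\C$ be a class of probe systems such that $G\in\C$ implies $G^m\in\C$ for all $m$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a constant $a$ such that every $G\in\C$ has, for some horizon $T\ge1$, a learner with cost $n^a$ and regret at most $T/2$.
\item[(b)] There are constants $r,c$ such that $\depth_{n^c}(G)\le r$ for every $G\in\C$.
\item[(c)] There is a constant $a$ such that every $G\in\C$ has, for every $T$, a learner with cost $(nT)^a$ and regret at most $n^a\sqrt T$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may take all the constants to be positive integers. Theorem~\ref{thm:upper} gives (b)$\Rightarrow$(c), and choosing $T=4n^{2a}$ gives (c)$\Rightarrow$(a).

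Assume (a), and fix $r\ge2a$ with $2^r>r^a$. Given $G\in\C$, let $m=rn$. The system $G^m$ belongs to $\C$ and has size at most $rn^2$. It therefore has a learner with cost $Q=(rn^2)^a$ and regret at most $T/2$. Since each play costs $1$,
\[
T\le Q=r^an^{2a}<(2n)^r=(2\lceil m/r\rceil)^r .
\]
By Theorem~\ref{thm:lower}, $\depth_N(G)\le r$ for $N=(1000\,r^2nmQ^2)^{12r}$. This is at most $n^c$ for a constant $c$ that depends only on $a$.
\end{proof}

The case $m=1$ of Theorem~\ref{thm:lower} gives a statement that needs no closure assumption.

\begin{theorem}\label{thm:quasi}
If $G$ has a learner with cost $Q$ and regret at most $T/2$, then $\depth_N(G)\le r$ for $r=\lfloor\log_2Q\rfloor+1$ and some $N=(nQ)^{O(r)}$. Consequently, an arbitrary class admits regret $T/2$ at cost $2^{\mathrm{polylog}(n)}$ if and only if its systems have depth $\mathrm{polylog}(n)$ at some width $N=2^{\mathrm{polylog}(n)}$. In that case, regret $2^{\mathrm{polylog}(n)}\sqrt T$ is achievable at cost $2^{\mathrm{polylog}(n)}T^3$.
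\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $m=1$, using $T\le Q<2^r$. The converse and the last claim follow from Theorem~\ref{thm:upper}.
\end{proof}

The number of stages cannot be replaced by the total number of probes. Let $\X=[2^n]$, with the threshold functions as probes. Binary search identifies an action with $n$ probes. However, $N$ thresholds and indicators cut an interval into at most $2N+1$ intervals, so $\depth_N(G)\ge n/\log_2(2N+1)$. By Theorem~\ref{thm:quasi}, learning arbitrary payoffs with these probes costs $2^{\Omega(n^{1/3})}$.

\section{Applications to Contextual Pricing}\label{sec:apps}

In this section an action is a policy that maps a buyer's context $\sigma$ to a posted price. The probes are synthetic buyers with value $1$, whose payments reveal the price. The real buyers are arbitrary.

Two policies that post the same price on a context earn the same revenue from every buyer with that context. Therefore, the contexts in the datasets that implement an admissible matrix must form a \emph{separator}: any two policies must differ on one of them.

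\subsection{Pricing by Similarity to a Target Profile}

Contexts consist of $r\ge2$ attributes in $\{0,1\}^b$, ordered by importance. A policy is a target profile $x=(x_1,\dots,x_r)$, so $n=rb$. It posts price $1$ if $\sigma=x$. Otherwise it posts
\[
\frac1r\Bigl(i-\frac{\|\sigma_i-x_i\|_1}{b}\Bigr),
\]
where $i$ is the first attribute in which $\sigma$ and $x$ differ. Call this system $G_{r,b}$.

\begin{lemma}\label{lem:profile}
If $rb<N<2^b$, then $\depth_N(G_{r,b})=r$. Every separator has at least $2^b$ contexts.
\end{lemma}
\begin{proof}
Prices are multiples of $1/(rb)$, so the answers determine them exactly. Suppose $x_1,\dots,x_{i-1}$ are known. On a context that begins with these attributes, the price, capped at $i/r$, reveals $\|\sigma_i-x_i\|_1$. The choices $\sigma_i\in\{0,e_1,\dots,e_b\}$ then determine $x_i$ in one stage.

Conversely, in stage $i<r$, choose $x_i$ different from the $i$-th attribute of every context and every indicated action in that stage. This is possible when there are fewer than $2^b$ of them. All probes of the stage are constant on the policies that begin with $x_1,\dots,x_i$. After $r-1$ stages, $2^b$ policies remain. The case $i=1$ gives the bound on separators.
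\end{proof}

For fixed $r$, Theorem~\ref{thm:upper} gives an oracle-efficient learner with regret $b^{O(r)}\sqrt T$. Any implementation of an admissible matrix needs at least $2^b$ synthetic buyers.

The same example shows that the exponent in Theorem~\ref{thm:upper} must grow linearly with $r$. The power $G_{r,b}^{\,b}$ has depth at most $r$ at width $O(rb^2)$, since its coordinates can be identified in parallel. Fix $r$ and a polynomial cost bound. For large $b$, Lemma~\ref{lem:profile} and Theorem~\ref{thm:lower}, applied with $r-1$, force regret $0.9\,T$ at $T=\lfloor(2b/r)^{r-1}\rfloor$. A regret bound of the form $C\sqrt T$ thus requires $C=\Omega(b^{(r-1)/2})$.

\subsection{Price Discrimination by Read-Once Formulas}

Dud\'ik et al.\ \cite{DHL} segment a market by an OR of binary features. Consider instead an OR of ANDs over disjoint subsets of $b$ features, where $b$ is a multiple of $4$. The policy posts price $1$ when the formula is true and $1/2$ otherwise. There are at most $(b+1)^b$ policies.

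Every separator has at least $(4/3)^{b/2}$ contexts, by a variant of a construction in \cite{BHW22}. For each set $P$ of $b/2$ features, pair up the remaining features, and compare the formula whose terms are these pairs with the formula that also has the term $P$. A context on which they differ contains $P$ and has at most $3b/4$ ones. One such context serves at most a $(3/4)^{b/2}$ fraction of the sets $P$.

Balkanski, Hanguir and Wang \cite[Theorem 5]{BHW22} give a randomized algorithm that identifies any such formula, with high probability, in $O(\log b)$ stages and with $O(b^2\log^3b)$ membership queries. Run $O(b\log b)$ independent copies in parallel and take the majority output. By a union bound, some fixed choice of coins succeeds for every formula. The depth is therefore $O(\log b)$ at width $\poly(b)$. Theorem~\ref{thm:upper} gives regret $b^{O(\log b)}\sqrt T$ at cost $b^{O(\log b)}T^3$.

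\section{Conclusion}

For classes closed under powers, synthetic data make black-box online learning as easy as offline optimization exactly when they identify the learner's actions in a bounded number of stages. The earlier one-stage conditions are the first level of a hierarchy. Every constant level permits regret $\poly(n)\sqrt T$, with a degree that grows linearly with the level in the worst case.

Three questions remain. First, for an individual system, Theorem~\ref{thm:quasi} leaves a quasi-polynomial gap. Is there a refinement of depth that determines the cost up to a polynomial? Second, our proof of necessity shows that a strategy exists but does not construct it efficiently. Does a polynomial-time learner imply a polynomial-time strategy? Third, what replaces depth when the real payoffs are also restricted, for instance to be Lipschitz in a given metric?

\appendix
\section{Further Related Work}\label{app:related}

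\paragraph{Sufficient Conditions}
Kalai and Vempala \cite{KV05} reduced online to offline optimization for linear payoffs. Daskalakis and Syrgkanis \cite{DS16} introduced perturbation by synthetic histories. Syrgkanis et al.\ \cite{SKS16} used separators, which are the universal identification sequences of Goldman et al.\ \cite{GKS93}. The link between \emph{non-adaptive} identification and oracle efficiency is due to these papers and to \cite{DHL}. Block and Shetty \cite{BS25} unify separators, admissibility, and the approximability condition of \cite{WHMA22} under the notion of $\rho$-separation. A $\rho$-separating set of polynomial size, with $1/\rho$ polynomial, has depth one in our sense.

Other work obtains oracle efficiency by restricting the adversary, for example to smoothed or i.i.d.\ contexts \cite{BDGR22,HHSY22,BH26}. For classes of bounded Littlestone dimension, ERM-based learners have mistake bounds exponential in the dimension \cite{AADDF23,AHR25}. These assumptions concern the real payoffs and are complementary to ours.

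\paragraph{Lower Bounds}
Hazan and Koren \cite{HK16} construct a hard family in which the next leader is hidden from the oracle. Wu \cite{Wu26} shows that polynomially many ERM calls cannot match the mistake bound of halving in transductive learning. That proof hides a sub-instance behind a net of competing hypotheses, composes such instances recursively, and compares the learner with a reference execution. Our batches and truncated run play the same roles as the net and the reference execution. Both papers design their own hard class, whereas Theorem~\ref{thm:lower} applies to any given probe system of large depth.

\paragraph{Algorithmic Techniques}
The principle that random linear perturbations leave few near-optimal solutions comes from the smoothed analysis of discrete optimization \cite{BV06}. Lemma~\ref{lem:count} is a version for real-valued probes and mixed actions. Maximizing \eqref{eq:pi} over $u_\ell$ is a discrete form of quadratic sup-convolution \cite{LL86}.

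\end{document}
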